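# Mobile Edge Computing Network Control: A Direct Proof of the Tradeoff Between Delay and Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Llorca, Tulino, and Molisch showed that their mobile edge computing network control (MECNC) algorithm is throughput optimal and trades $O(V)$ delay for $O(1/V)$ excess cost. Their proof, like the standard Lyapunov analysis, first constructs an optimal stationary randomized policy. We remove this construction and obtain the same bounds from two telescoping sums, one for an arbitrary stable policy and one for MECNC. We assume a static topology and i.i.d. channels and arrivals, with finite second moments of arrivals and link rates. The cost bound holds for every stabilizable arrival vector. The delay bound requires a rate margin $\epsilon$ at every queue, as in the original proof. An example shows that it can fail if $\epsilon$ is added only to the users' input rates. For input rates interior to the capacity region, we show that the required margin exists exactly when every queue has a route to delivery.

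## I. Introduction

Mobile edge computing (MEC) lets a user equipment (UE) hand the functions of a demanding service to nearby servers. In each time slot the operator must choose where to process packets, where to forward them, and how many resources to pay for. The MECNC algorithm of Cai *et al.* [1] makes these choices from local information. Its main guarantee [1, Theorem 2] bounds the average cost and delay in terms of a control parameter $V$.

The algorithm belongs to the family of backpressure [2] and drift-plus-penalty [3] methods. In analyzing such methods, the drift calculation is short, and most of the work goes into finding a policy to compare with. An arbitrary stable policy depends on its own history, so it is first replaced by a stationary randomized one. In [1] this is done by a capacity region theorem, whose proof discretizes channels and powers, counts packets, assumes that the resulting frequencies converge, and returns to the continuum. Randomized comparison policies also appear in earlier [4] and recent [5] work on computing networks.

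The shortest general treatment we know is Neely's [3], [6, Theorem 6], [7, Section II]. It reproduces the finite-horizon averages of a policy by a stationary randomized policy, using conditional distributions or the convex set of one-slot expectations. It then inserts these policies into the drift bound and passes to a limit. The associated measurability questions are studied in [8].

Two works are closest to our argument. Huang and Neely [9] express the drift through the Lagrangian dual function, and for countable state spaces their Corollary 1 is the inequality of our Theorem 1. They deduce it from a strong duality theorem, proved by convexification, Carathéodory's theorem, and separation. Their backlog bound assumes a randomized policy with slack and involves the maximum one-slot cost. Lu, Balseiro, and Mirrokni [10] analyze finite-horizon online allocation by applying weak duality at the algorithm's own averaged multipliers. We take the dual form of the drift from [9] and the reliance on weak duality alone from [10].

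This paper makes the following contributions:

- We prove [1, Theorem 2], with the margin $\epsilon$ at every queue as in its original proof, directly from the definition of the optimal cost. One telescoping sum replaces the capacity region theorem. No comparison policy is constructed, and no discretization, compactness argument, or separation theorem is needed. We invoke no result from the references.
- We determine when interior input rates provide this margin, and show by example that the delay bound cannot be read with the margin on the input rates only.

## II. System Model

We use the model of [1], with a common notation for processors and links. A finite, static network consists of UEs and edge servers. An *interface* $e$ is the processor of a node, a wired link, or a wireless link.

A processor or wired link selects a resource level $k_e$ from a finite set. This provides capacity $C_e=C_{k_e}$ at setup cost $s_{k_e}$, and each unit of capacity used costs $c_e$. All capacities and costs are nonnegative.

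### A. Wireless Transmission Model

A wireless link $e=(i,j)$ with gain $g_{ij}$ and power $p_{ij}\ge0$ has capacity $C_e=\tau R_{ij}(p_{ij})$, where

$$
R_{ij}(p)=\frac BF\log_2\Big(1+\frac{g_{ij}\,p}{\sigma_{ij}^2}\Big). \tag{1}
$$

Here $\tau$ is the slot length, $B$ the bandwidth, $F$ the packet size, and $\sigma_{ij}^2$ the noise power. Node $i$ obeys $\sum_jp_{ij}\le P_i$ and pays $c_{\mathrm{wt},i}$ per unit of energy. A UE may power at most one link in a slot, which accounts for the association variables of [1]. We put $c_e=0$ on wireless links.

### B. Service Model

A service $\phi$ is a chain of $M_\phi-1$ functions. Function $m$ has workload $r_\phi^{(m)}>0$ and scaling factor $\xi_\phi^{(m)}>0$. The commodity $(u,\phi,m)$ consists of the stage-$m$ packets of service $\phi$ for user $u$. Packets are divisible, and they are *delivered* when they reach $u$ at stage $M_\phi$. Let $\mathcal N$ be the set of queues $n=(i,u,\phi,m)$ that the nodes $i$ keep for undelivered packets.

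Interface $e$ has a set $\mathcal O_e$ of *operations*, one for each commodity it may handle. For each packet that operation $o$ takes from its input queue $o^-$, it uses $r_o$ units of capacity and produces $\xi_o$ packets. These join an output queue $o^+$ or are delivered.

A link operation changes the node and has $r_o=\xi_o=1$. A processor operation advances the stage and has $(r_o,\xi_o)=(r_\phi^{(m)},\xi_\phi^{(m)})$. For any vector $\boldsymbol q$ indexed by $\mathcal N$, we set $q_{o^+}=0$ when $o$ delivers.

### C. Queueing System

A decision $D=(\boldsymbol k,\boldsymbol p,\boldsymbol\mu)$ specifies resource levels, powers, and planned flows $\mu_o\ge0$. It belongs to the feasible set $\mathcal D(\boldsymbol g)$ if it meets the power constraints and

$$
\sum_{o\in\mathcal O_e}r_o\mu_o\le C_e\qquad\text{for every }e. \tag{2}
$$

The planned outflow, inflow, and net service of queue $n$ are

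$$
\mu_n^{\rm out}=\sum_{o:\,o^-=n}\mu_o,\qquad
\mu_n^{\rm in}=\sum_{o:\,o^+=n}\xi_o\mu_o,\qquad
b_n(D)=\mu_n^{\rm out}-\mu_n^{\rm in}.
$$

Let $\boldsymbol a(t)\in\mathbb R_+^{\mathcal N}$ be the exogenous arrivals, with mean $\boldsymbol\lambda$. Physical traffic enters only the *user input queues* $(u,u,\phi,1)$, but, as in [1, Appendix B], we allow arrivals at every queue.

The pairs $(\boldsymbol g(t),\boldsymbol a(t))$, $t\ge0$, are i.i.d. The arrivals and the full-power rates $R_{ij}(P_i)$ have finite second moments. The channel law and the initial backlog $\boldsymbol Q(0)$ are fixed throughout.

A *policy* is any measurable rule choosing $D(t)\in\mathcal D(\boldsymbol g(t))$. It may be randomized and depend on the entire history. Queue $n$ actually releases $\min\{Q_n(t),\mu_n^{\rm out}(t)\}$ packets. Let $D^\circ(t)$ be $D(t)$ with its planned flows lowered to the actual ones. Then $D^\circ(t)\in\mathcal D(\boldsymbol g(t))$ and

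$$
\boldsymbol Q(t+1)=\boldsymbol Q(t)-\boldsymbol b(D^\circ(t))+\boldsymbol a(t). \tag{3}
$$

In terms of planned flows, with $[x]^+=\max\{x,0\}$,

$$
Q_n(t+1)\le[Q_n(t)-\mu_n^{\rm out}(t)]^++\mu_n^{\rm in}(t)+a_n(t). \tag{4}
$$

### D. Problem Formulation

The cost in slot $t$ is $h_1(t)=h(D(t))$, where

$$
h(D)=\sum_{e\text{ not wireless}}\Big[s_{k_e}+c_e\sum_{o\in\mathcal O_e}r_o\mu_o\Big]+\tau\sum_ic_{\mathrm{wt},i}\sum_jp_{ij}. \tag{5}
$$

This function is bounded, and $0\le h(D^\circ(t))\le h_1(t)$.

Write $\langle x\rangle_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\{x(t)\}$. The average cost and the average delay metric of [1] are

$$
\overline{h_1}=\limsup_{T\to\infty}\langle h_1\rangle_T,\qquad
\overline{h_2}=\limsup_{T\to\infty}\langle\boldsymbol\kappa\cdot\boldsymbol Q\rangle_T. \tag{6}
$$

Here $\kappa_{(i,u,\phi,m)}=\big(\lambda_{\rm tot}\prod_{z<m}\xi_\phi^{(z)}\big)^{-1}$, and $\lambda_{\rm tot}>0$ is the total arrival rate of the system under study. These weights stay fixed when other arrival vectors are considered.

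A policy is *stable* if $\overline{h_2}<\infty$. The goal is to minimize the cost over stable policies.

## III. MEC Network Capacity Region

The capacity region $\Lambda\subseteq\mathbb R_+^{\mathcal N}$ consists of the vectors $\boldsymbol\lambda$ for which some arrival law with mean $\boldsymbol\lambda$ admits a stable policy. The optimal cost $h_1^\star(\boldsymbol\lambda)$ is the infimum of $\liminf_T\langle h_1\rangle_T$ over all such laws and policies. Remark 1 shows that our bounds also hold under the other usual conventions.

We need only one property of these objects. For $V\ge0$ and $\boldsymbol q\in\mathbb R_+^{\mathcal N}$, define the best one-slot *score* and its mean by

$$
S(\boldsymbol q,\boldsymbol g)=\max_{D\in\mathcal D(\boldsymbol g)}\big[\boldsymbol q\cdot\boldsymbol b(D)-Vh(D)\big],\qquad
G(\boldsymbol q)=\mathbb E\{S(\boldsymbol q,\boldsymbol g(0))\}. \tag{7}
$$

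Section IV-B gives an explicit measurable maximizer, and the moment assumption makes $G$ finite.

**Theorem 1.** *For every $\boldsymbol\lambda'\in\Lambda$, $V\ge0$, and $\boldsymbol q\ge0$,*

$$
G(\boldsymbol q)\ge\boldsymbol\lambda'\cdot\boldsymbol q-Vh_1^\star(\boldsymbol\lambda'). \tag{8}
$$

*Proof:* See Appendix A. ∎

Think of $\boldsymbol q$ as a fixed list of rewards for removing packets. A stable policy removes what arrives, so it earns $\boldsymbol\lambda'\cdot\boldsymbol q$ per slot in the long run. Its expected reward minus $V$ times its cost is at most $G(\boldsymbol q)$ in every slot, whatever its history.

Inequality (8) is deterministic and holds for all $\boldsymbol q$ at once. We may therefore evaluate it at the random backlog of a different policy, which is why no stationary policy is needed.

## IV. MEC Network Control

### A. Lyapunov Drift-Plus-Penalty

Put $L(t)=\frac12\sum_n\kappa_nQ_n(t)^2$ and $\tilde Q_n(t)=\kappa_nQ_n(t)$. For $x,y,z\ge0$,

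$$
([x-y]^++z)^2\le(x-y)^2+z^2+2xz=x^2+y^2+z^2+2x(z-y).
$$

Applying this to (4) gives the standard bound

$$
L(t+1)-L(t)+Vh_1(t)\le\Gamma(t)+\tilde{\boldsymbol Q}(t)\cdot\boldsymbol a(t)-\big[\tilde{\boldsymbol Q}(t)\cdot\boldsymbol b(D(t))-Vh(D(t))\big], \tag{9}
$$

where $\Gamma(t)=\frac12\sum_n\kappa_n\big[\mu_n^{\rm out}(t)^2+(\mu_n^{\rm in}(t)+a_n(t))^2\big]$.

Let $B_0$ be any constant such that $\mathbb E\{\Gamma(t)\}\le B_0$ for all $t$ and $V$. One exists by (2) and the moment assumption. In particular, we may take the constant of [1], which bounds this second-order term when arrivals are bounded.

### B. MECNC Algorithm

In slot $t$, MECNC sets $\boldsymbol q=\tilde{\boldsymbol Q}(t)$ and computes the weights

$$
w_o=\frac{q_{o^-}-\xi_oq_{o^+}}{r_o}-Vc_e\quad(o\in\mathcal O_e),\qquad
W_e=\max\big(\{0\}\cup\{w_o:o\in\mathcal O_e\}\big). \tag{10}
$$

It then makes the following decisions, breaking ties in a fixed order.

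*1) Computing and Wired Transmission:* Choose $k_e$ to maximize $W_eC_{k_e}-Vs_{k_e}$.

*2) Wireless Transmission:* An edge server $i$ uses the water-filling powers

$$
p_{ij}=\Big[\frac{BW_{ij}}{F(Vc_{\mathrm{wt},i}+\varrho)\ln2}-\frac{\sigma_{ij}^2}{g_{ij}}\Big]^+, \tag{11}
$$

with $p_{ij}=0$ if $W_{ij}g_{ij}=0$. Here $\varrho\ge0$ is the least value for which the powers are finite and sum to at most $P_i$. A UE applies this rule to each link alone and keeps the link with the largest $W_{ij}R_{ij}(p_{ij})-Vc_{\mathrm{wt},i}p_{ij}$.

*3) Flow Assignment:* If $W_e>0$, set $\mu_o=C_e/r_o$ for one operation of largest weight in $\mathcal O_e$. All other flows are zero.

The formula printed in [1, Proposition 1] omits the factor $\ln2$ in (11). It is needed for the powers to solve the optimization problem that defines them there.

**Proposition 1.** *For every $\boldsymbol q\ge0$ and $\boldsymbol g$, these decisions attain $S(\boldsymbol q,\boldsymbol g)$.*

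*Proof:* The flow-dependent part of the score is $\sum_e\sum_{o\in\mathcal O_e}w_or_o\mu_o$. By (2) it is at most $\sum_eW_eC_e$, with equality under rule 3. It remains to maximize

$$
\sum_{e\text{ not wireless}}[W_eC_{k_e}-Vs_{k_e}]+\tau\sum_i\sum_jf_{ij}(p_{ij}),\qquad
f_{ij}(p)=W_{ij}R_{ij}(p)-Vc_{\mathrm{wt},i}p.
$$

Rule 1 maximizes the first sum term by term. By differentiation, (11) maximizes the concave function $f_{ij}(p)-\varrho p$ over $p\ge0$. By continuity, $\sum_jp_{ij}=P_i$ if $\varrho>0$. Hence any powers $p'_{ij}$ within the budget satisfy

$$
\sum_jf_{ij}(p'_{ij})\le\sum_jf_{ij}(p_{ij})+\varrho\sum_j(p'_{ij}-p_{ij})\le\sum_jf_{ij}(p_{ij}).
$$

This settles the servers and each choice of link at a UE. The UE then takes the best of these choices. ∎

### C. Performance Analysis

We now state [1, Theorem 2]. The vector $\mathbf 1$ has an entry for every queue, as in [1, Appendix B].

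**Theorem 2.** *In the model of Section II, run MECNC with parameter $V\ge0$ under arrivals of mean $\boldsymbol\lambda\in\Lambda$. If $V>0$, then*

$$
\overline{h_1}\le h_1^\star(\boldsymbol\lambda)+\frac{B_0}V. \tag{12}
$$

*If $\epsilon>0$ and $\boldsymbol\lambda+\epsilon\mathbf 1\in\Lambda$, then MECNC is stable and*

$$
\overline{h_2}\le\frac{B_0}\epsilon+\frac{\big[h_1^\star(\boldsymbol\lambda+\epsilon\mathbf 1)-h_1^\star(\boldsymbol\lambda)\big]V}\epsilon. \tag{13}
$$

*In particular, these conclusions apply to every $\boldsymbol\lambda$ in the interior of $\Lambda$ relative to $\mathbb R_+^{\mathcal N}$.*

*Proof:* See Appendix B. ∎

**Remark 1.** In [1], time averages are presumed to converge. One could define the optimal cost with $\limsup$, or with one prescribed arrival law for each mean, the actual law being used at $\boldsymbol\lambda$. Either change can only increase $h_1^\star$, so (12) persists. Under the hypothesis of (13), the value $h_1^\star(\boldsymbol\lambda)$ does not change, because MECNC is stable and approaches it as $V\to\infty$ by (12). Hence (13) persists too.

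Interiority can also be understood within the user input coordinates alone. In that case $(1+\delta)\boldsymbol\lambda\in\Lambda$ for some $\delta>0$. The existence of $\epsilon$, which is taken for granted in [1], then depends on connectivity.

Call an operation *usable* if its interface has positive mean capacity at full allocation. A *route* from queue $n$ is a sequence of usable operations that starts at $n$, in which each operation feeds the next and the last one delivers.

**Proposition 2.** *Suppose $(1+\delta)\boldsymbol\lambda\in\Lambda$ for some $\delta>0$. Then $\boldsymbol\lambda+\epsilon\mathbf 1\in\Lambda$ for some $\epsilon>0$ if and only if every queue has a route.*

*Proof:* See Appendix C. ∎

This proposition supplements Theorem 2 and is not used in its proof.

## V. Numerical Example

Consider one UE, no links, and a service of two functions with $r=\xi=1$. The processor has a single level, with capacity $6$, no setup cost, and $c_e=1$. The two queues start empty, and one packet enters the first in every slot. Thus $\boldsymbol\lambda=(1,0)$ and $\boldsymbol\kappa=(1,1)$.

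### A. Capacity Region

If $2\lambda_1'+\lambda_2'\le6$, then $\boldsymbol\lambda'\in\Lambda$ and $h_1^\star(\boldsymbol\lambda')=2\lambda_1'+\lambda_2'$. Indeed, under constant arrivals, planning the flows $\lambda_1'$ and $\lambda_1'+\lambda_2'$ in every slot is stable and has this cost. The matching lower bound is (8) with $V=1$ and $\boldsymbol q=(2,1)$, for which $G(\boldsymbol q)=0$.

### B. Cost-Delay Tradeoff

With $\epsilon=1$, Theorem 2 gives $\overline{h_2}\le B_0+3V$. Stability forces both queues to be served infinitely often.

MECNC serves queue 2 only if $Q_2>V$, and queue 1 only if $Q_1>Q_2+V$. Each service removes at most $6$ packets. So $Q_2>V-6$ at all times after the first service of queue 2, and $Q_1>2V-12$ at all times after the next service of queue 1. Therefore

$$
3V-18\le\overline{h_2}\le B_0+3V,
$$

and the coefficient of $V$ in (13) is exact here.

Adding $\epsilon$ to the user input rate alone would replace $h_1^\star(2,1)=5$ by $h_1^\star(2,0)=4$. The resulting bound $B_0+2V$ is false for $V>B_0+18$. The cause is the familiar buildup of backlog along a backpressure route [11].

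## VI. Conclusions

Under i.i.d. channels and arrivals, the guarantees of MECNC follow from weak duality and the one-slot drift bound. Evaluating the dual inequality at $\boldsymbol\lambda$ gives the cost bound, and evaluating it at $\boldsymbol\lambda+\epsilon\mathbf 1\in\Lambda$ gives stability and the delay bound. The description of the capacity region by randomized policies [1, Theorem 1] is neither used nor reproved.

## Appendix A: Proof of Theorem 1

Fix $\boldsymbol q\ge0$ and any stable policy for arrivals of mean $\boldsymbol\lambda'$. The decision $D^\circ(t)$ is feasible and costs at most $h_1(t)$, so (3) and (7) give

$$
\boldsymbol q\cdot[\boldsymbol Q(t+1)-\boldsymbol Q(t)]+Vh_1(t)\ge\boldsymbol q\cdot\boldsymbol a(t)-S(\boldsymbol q,\boldsymbol g(t)).
$$

Take expectations, average over $0\le t<T$, and use $\boldsymbol q\cdot\boldsymbol Q(0)\ge0$:

$$
\frac{\boldsymbol q\cdot\mathbb E\{\boldsymbol Q(T)\}}T+V\langle h_1\rangle_T\ge\boldsymbol\lambda'\cdot\boldsymbol q-G(\boldsymbol q). \tag{14}
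$$

Stability makes the first term tend to zero. This fact is standard [6, Theorem 4(c)], and we include a proof. By (4), $y(t)=\mathbb E\{\boldsymbol\kappa\cdot\boldsymbol Q(t)\}$ increases by at most a constant $c$ per slot. Each of the $\ell=\lceil\sqrt T\rceil$ values preceding $y(T)$ is thus at least $y(T)-c\ell$, and so

$$
y(T)\le c\ell+\frac T\ell\langle\boldsymbol\kappa\cdot\boldsymbol Q\rangle_T=O(\sqrt T).
$$

Since every $\kappa_n$ is positive, $\mathbb E\{\boldsymbol Q(T)\}/T\to0$.

Taking the lower limit in (14), and then the infimum over arrival laws and stable policies, gives (8). ∎

## Appendix B: Proof of Theorem 2

By Proposition 1, the bracket in (9) equals $S(\tilde{\boldsymbol Q}(t),\boldsymbol g(t))$ under MECNC. The backlog $\boldsymbol Q(t)$ is square integrable by (4). It is determined by earlier slots, so it is independent of $(\boldsymbol g(t),\boldsymbol a(t))$. Taking expectations in (9), averaging over $0\le t<T$, and using $L(T)\ge0$, we obtain

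$$
V\langle h_1\rangle_T+\big\langle G(\tilde{\boldsymbol Q})-\boldsymbol\lambda\cdot\tilde{\boldsymbol Q}\big\rangle_T\le B_0+\frac{L(0)}T. \tag{15}
$$

This holds for any arrival mean $\boldsymbol\lambda$, whether or not it lies in $\Lambda$.

*Cost:* By (8) with $\boldsymbol\lambda'=\boldsymbol\lambda$, the second term of (15) is at least $-Vh_1^\star(\boldsymbol\lambda)$. Dividing by $V$ and letting $T\to\infty$ gives (12).

*Delay:* Use (8) with $\boldsymbol\lambda'=\boldsymbol\lambda+\epsilon\mathbf 1$ instead. Since $\mathbf 1\cdot\tilde{\boldsymbol Q}=\boldsymbol\kappa\cdot\boldsymbol Q$, inequality (15) yields

$$
\epsilon\langle\boldsymbol\kappa\cdot\boldsymbol Q\rangle_T\le B_0+V\big[h_1^\star(\boldsymbol\lambda+\epsilon\mathbf 1)-\langle h_1\rangle_T\big]+\frac{L(0)}T. \tag{16}
$$

As $h_1\ge0$, the right side is bounded above, so MECNC is stable. It is therefore one of the policies in the definition of $h_1^\star(\boldsymbol\lambda)$, and $\liminf_T\langle h_1\rangle_T\ge h_1^\star(\boldsymbol\lambda)$. Taking the upper limit in (16) gives (13). ∎

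## Appendix C: Proof of Proposition 2

The region $\Lambda$ does not depend on $V$, so take $V=0$.

*Necessity:* Suppose the set $U$ of queues without a route is nonempty. Put $q_n=\kappa_n$ on $U$ and $q_n=0$ elsewhere. A usable operation with input in $U$ has its output in $U$, and $\kappa_{o^-}=\xi_o\kappa_{o^+}$. Hence $q_{o^-}-\xi_oq_{o^+}\le0$ for every usable operation, while all other operations almost surely carry no flow. Thus

$$
G(\boldsymbol q)\le0<(\boldsymbol\lambda+\epsilon\mathbf 1)\cdot\boldsymbol q
$$

for every $\epsilon>0$, and (8) excludes $\boldsymbol\lambda+\epsilon\mathbf 1$ from $\Lambda$.

*Sufficiency:* Running a usable operation $o$ alone at full capacity gives a mean flow $\rho_o>0$. By (7),

$$
q_{o^-}\le\xi_oq_{o^+}+G(\boldsymbol q)/\rho_o\qquad\text{for all }\boldsymbol q\ge0.
$$

Applying this along a route from $n$ bounds $q_n$ by a constant multiple of $G(\boldsymbol q)$. Summing over $n$ gives $G(\boldsymbol q)\ge\gamma\,\mathbf 1\cdot\boldsymbol q$ for a constant $\gamma>0$. Also $\boldsymbol\lambda\cdot\boldsymbol q\le G(\boldsymbol q)/(1+\delta)$ by (8). Therefore

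$$
G(\boldsymbol q)-\boldsymbol\lambda\cdot\boldsymbol q\ge\eta\,\mathbf 1\cdot\boldsymbol q,\qquad\eta=\frac{\gamma\delta}{1+\delta}.
$$

Fix $0<\epsilon<\eta$ and run MECNC under the arrivals $\boldsymbol a(t)+\epsilon\mathbf 1$. Inequality (15) for this system, with its own constant $B_0'$, gives

$$
(\eta-\epsilon)\langle\boldsymbol\kappa\cdot\boldsymbol Q\rangle_T\le B_0'+L(0)/T.
$$

The system is stable, so $\boldsymbol\lambda+\epsilon\mathbf 1\in\Lambda$. ∎
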